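\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\SV}{\mathcal V}
\newcommand{\SE}{\mathcal E}
\newcommand{\SL}{\mathcal L}
\newcommand{\SP}{\mathcal P}
\newcommand{\SX}{\mathcal X}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{When and How Fast Averaged Labelings Converge:\\ Primal Estimates on the MRF Local Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgradient ascent yields feasible points of the local polytope in two stages: the labelings it computes are averaged, and the average is passed to the optimizing projection of Savchynskyy and Schmidt. We determine how the result depends on the averaging. For nonincreasing step sizes $\tau_k\to0$ with $\sum\tau_k=\infty$, the plain time average can fail, and we give a necessary and sufficient condition for its success. For the usual schedules we find the exact worst-case order of the error on a fixed model. With $\tau_k=1/\sqrt k$ it is $1/\sqrt t$ for the step-weighted average, $(\log t)/t$ for the time average and $1/t$ for the average of the second half of the run. No weights fixed in advance improve on $1/t$. Yet once the same steps are rounded to a staircase, one universal choice of weights gives an exact optimum of every model after finitely many iterations. Uniqueness of primal or dual solutions is not assumed.
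\end{abstract}

\section{Introduction}

Energy minimization for Markov random fields (MRFs) is commonly relaxed to a linear program over the local polytope, which is then attacked from the dual side. Subgradient ascent on the dual needs nothing but dynamic programming on trees. Its iterates give lower bounds on the relaxed optimum. To obtain upper bounds, \citet{SS} average the optimal labelings of the trees and make the average feasible by their \emph{optimizing projection}.

\paragraph{Motivation: Why the Averaging Rule Matters.}
Two rules appear in that paper. The time average (SG-AVE) treats all iterations equally, and the weighted average (SG-WEI) weights them by their step sizes. Both are stated there to converge whenever the steps vanish and have a divergent sum, and both are tested numerically. Since the projected average supplies the upper end of the duality gap, any difference between the rules affects the stopping time. We therefore ask: are the two rules really interchangeable, and what is the best that averaging followed by the optimizing projection can do?

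\paragraph{Contribution.}
The rules turn out to differ in both respects. The weighted average is always safe, but slow. The time average is much faster for the usual schedules, but needs an additional condition, which we identify exactly. We also find the best rate attainable with weights fixed in advance, and show that this limit disappears when the steps are piecewise constant.

\paragraph{Formulation of the Main Result.}
Let the step sizes $\tau_k>0$ be nonincreasing, with $\tau_k\to0$ and $S_k:=\tau_1+\dots+\tau_k\to\infty$. By the \emph{error} we mean the energy of the projected average of $t$ iterations minus the relaxed optimum. \textbf{The main result} has three parts.

\begin{itemize}
\item[\bf A.] \emph{The error of the time average tends to zero for every model and every run if and only if, for each $\gamma>0$, the sequence $\tau_k+\gamma S_k$ equals its running maximum on a set of indices of density one.}

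\item[\bf B.] \emph{If $(\tau_k)$ is convex and $\tau_k/\tau_{2k}$ is bounded, the worst-case error has the following order.}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
weight of iteration $k$ & in general & $\tau_k=1/\sqrt k$ & $\tau_k=1/k$\\ \hline
$\tau_k$ (SG-WEI) & $1/S_t$ & $1/\sqrt t$ & $1/\log t$\\
$1$ (SG-AVE) & $\log(\tau_1/\tau_t)/t$ & $(\log t)/t$ & $(\log t)/t$\\
$k^p$ with $p>0$, or $[k>t/2]$ & $1/t$ & $1/t$ & $1/t$\\
best choice made in advance & $1/t$ & $1/t$ & $1/t$
\end{tabular}
\end{center}
The upper bounds hold on every model, uniformly over bounded sets of starting points. The lower bounds hold on models with at most six nodes.

\item[\bf C.] \emph{If instead the steps are constant between consecutive powers of two, $\tau_k/\tau_{2k}$ is bounded and ties are broken by a fixed rule, then explicit weights that depend on $t$ alone give error zero at all sufficiently large powers of two.}
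\end{itemize}

All of these statements concern a fixed model as $t$ grows. Their constants depend on the model and may be large.

\paragraph{Related Work on Primal Recovery.}
Step-weighted averaging goes back to \citet{Shor}; see also \citet{AW}. \citet{LPS} prove convergence of this rule for convex programs, and of the time average for steps of harmonic type. Sufficient conditions for general weights are due to \citet{SC} and \citet{GPS}. For equal weights their conditions require $\inf_k k\tau_k>0$, so they exclude steps of order $1/(k\log k)$, which Part~A admits. \citet{GPS} also propose the weights $k^p$ and report that they outperform the earlier rules. For linear programs, Part~B gives a reason.

The general rate analysis of \citet{NO} gives accuracy $t^{-1/2}$ with a tuned constant step. The closest result to ours is by \citet{SHN}. For polyhedral duals they reach accuracy $\eps$ in $O(1/\eps)$ iterations. They use a constant step of size $\eps$, start averaging after a transient phase and assume a unique dual optimum, although their simulations suggest that uniqueness is dispensable. Our $O(1/t)$ bound needs neither uniqueness nor a step tuned to the accuracy. We know of no earlier counterpart to the criterion in Part~A, the sharp logarithm and the universal lower bound in Part~B, or Part~C. Restarted primal-dual methods converge linearly on linear programs \citep{AHLL}, but they replace the iteration, which we keep as it is.

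\paragraph{Related Work on Bounded Trajectories.}
Our substitute for uniqueness is the perceptron cycling theorem of \citet{BL}; see \citet{AH} and \citet{Harks} for quantitative work on such dynamics. \citet{Gelfand} used it to explain the $1/t$ rate of herding \citep{Welling}, which corresponds to zero costs and a constant step. The sign patterns in our $1/t$ lower bound are the first two Thue--Morse blocks, whose role in greedy signed harmonic sums was established by \citet{BMS}.

\paragraph{Content and Organization of the Paper.}
Section~\ref{sec:general} proves a bound for arbitrary nonnegative weights and makes no reference to graphical models. Section~\ref{sec:mrf} carries it through the optimizing projection. Section~\ref{sec:schemes} derives the positive statements of Parts A--C, and Section~\ref{sec:lower} the negative ones. Section~\ref{sec:concl} concludes.

\section{Averaging for Piecewise Linear Duals}\label{sec:general}

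Let $Y$ be a finite set, $c\colon Y\to\R$ and $g\colon Y\to\R^n$. Norms are Euclidean unless marked otherwise, and $G>0$ is an upper bound on all $\|g(y)\|$. We assume that
\[
U(\lambda)=\min_{y\in Y}\{c(y)+\la g(y),\lambda\ra\}
\]
is bounded above, so that it attains its maximum $U^*$ on a polyhedron $\Lambda^*$. A \emph{run} is a sequence
\begin{equation}\label{eq:run}
\lambda_{k+1}=\lambda_k+\tau_kg_k,\qquad g_k=g(y_k),\qquad k\ge1,
\end{equation}
in which $y_k$ is any minimizer in the definition of $U(\lambda_k)$. For $\lambda^*\in\Lambda^*$ we have $c(y_k)+\la g_k,\lambda^*\ra\ge U^*$, and therefore
\begin{equation}\label{eq:sub}
\la g_k,\lambda_k-\lambda^*\ra\le U(\lambda_k)-U^*\le0 .
\end{equation}
Throughout the paper the steps are positive and nonincreasing, $\tau_k\to0$ and $S_k\to\infty$.

\begin{definition}
For $\gamma>0$, an index $k$ is \emph{$\gamma$-lagging} if
\[
\tau_j-\tau_k>\gamma(S_k-S_j)\quad\text{for some }j<k,
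\]
that is, if $\tau_k+\gamma S_k$ is below its running maximum. The set of these indices is $B_\gamma$. The steps are \emph{steady} if every $B_\gamma$ has density zero. They are \emph{regular} if $\tau_k-\tau_{k+1}$ is nonincreasing and $\tau_k/\tau_{2k}$ is bounded.
\end{definition}

Informally, at a lagging index the method may still be undoing one earlier large step by many small ones.

Infinitely many indices lie outside $B_\gamma$, because $\tau_k+\gamma S_k\to\infty$. If $(j,k]$ is a maximal interval of lagging indices, the running maximum on it is attained at $j$, so $\gamma(S_k-S_j)<\tau_j-\tau_k$. Summing over these intervals gives
\begin{equation}\label{eq:lagsum}
\sum_{k\in B_\gamma}\tau_k\le\tau_1/\gamma .
\end{equation}

\begin{example}\label{ex:good}
If $\inf_k k\tau_k>0$, then $\sum_{k\in B_\gamma}1/k<\infty$ by \eqref{eq:lagsum}, so the steps are steady. If $\tau_{k+1}/\tau_k\to1$, then $\tau_k+\gamma S_k$ is eventually increasing and every $B_\gamma$ is finite. This covers regular steps, for which
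\begin{equation}\label{eq:reg}
\tau_k-\tau_{k+1}\le 2\tau_{\lceil k/2\rceil}/k=O(\tau_k/k).
\end{equation}
The schedules $k^{-\alpha}$ with $0<\alpha\le1$ and $1/((k+1)\log(k+1))$ are regular.
\end{example}

\begin{example}\label{ex:bad}
Let $t_i=2^{3^i}$ for $i\ge0$, and let $1/\tau_k$ be the smallest $t_i\ge k$. The steps in each interval $(t_i,t_{i+1}]$ sum to at least $3/4$, so $S_k\to\infty$. Every index $t_i+j$ with $1\le j<t_i^2-1$ is $1$-lagging. Hence these steps are not steady.
\end{example}

The first lemma is the cycling theorem in a form that allows varying steps. We include a proof for completeness and make no claim of novelty for it.

\begin{lemma}\label{lem:cycling}
There is a constant $r$, depending only on the set $g(Y)$, such that every run satisfies
\[
\|\lambda_l-\lambda^*\|\le\|\lambda_k-\lambda^*\|+r\tau_k\qquad\text{for all }l\ge k\text{ and }\lambda^*\in\Lambda^*.
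\]
\end{lemma}

\begin{proof}
Let $W$ range over the finitely many subspaces spanned by subsets of $g(Y)$, including $\{0\}$, and let $\Pi_W$ be the orthogonal projection onto $W$. Choose $\kappa\in(0,G]$ such that $\dist(g,W)\ge\kappa$ whenever $g\in g(Y)\setminus W$. Put $r_0=0$, $r_{d+1}=2G(G+r_d)/\kappa$ and
\[
\Phi(v)=\max_W\{\dist(v,W)^2+r_{\dim W}^2\}.
\]
Then $\|v\|^2\le\Phi(v)\le\|v\|^2+r_n^2$.

We claim that $\Phi(v')\le\Phi(v)$ if $v'=v+sg$ with $g\in g(Y)$, $0\le s\le1$ and $\la g,v\ra\le0$. Let $W$ attain the maximum for $v'$, and put $d=\dim W$ and $h=g-\Pi_Wg$. Since
\[
\dist(v,W)^2=\dist(v',W)^2-2s\la v',h\ra+s^2\|h\|^2,
\]
it suffices to show that $\la v',h\ra\le0$. We may assume $h\ne0$. Comparing $W$ with $\{0\}$ gives $\|\Pi_Wv'\|\le r_d$, hence
\[
\la v',h\ra=\la v',g\ra-\la\Pi_Wv',g\ra\le G(G+r_d).
\]
Comparing $W$ with $W+\R g$ gives
\[
\la v',h\ra^2\ge\|h\|^2(r_{d+1}^2-r_d^2)\ge3G^2(G+r_d)^2 .
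\]
The two inequalities force $\la v',h\ra<0$, and the claim follows.

By \eqref{eq:sub}, the claim applies to each step of the sequence $(\lambda_l-\lambda^*)/\tau_k$, $l\ge k$. This proves the lemma with $r=r_n$.
\end{proof}

\begin{lemma}\label{lem:track}
There are constants $\gamma,K>0$ and a finite set $Z\subset\R^n$, depending only on $c$ and $g$, with the following property. Given the steps and $R>0$, there is $k_0\ge2$ such that for every run with $\|\lambda_1\|\le R$:
\begin{itemize}
\item[(i)] the run converges to some $\lambda_\infty\in\Lambda^*$, and $\|\lambda_l-\lambda_\infty\|\le K\tau_k$ whenever $l\ge k\ge k_0$ and $k\notin B_\gamma$;
\item[(ii)] some $\lambda^\circ\in Z$ satisfies $c(y_k)+\la g_k,\lambda^\circ\ra=U^*$ for all $k\ge k_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By the theorem of \citet{Hoffman}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus $U^*-U(\lambda)\ge\eta\dist(\lambda,\Lambda^*)$ for some $\eta\in(0,G]$. With $D_k=\dist(\lambda_k,\Lambda^*)$, inequality \eqref{eq:sub} gives
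\[
D_{k+1}^2\le D_k^2-2\eta\tau_kD_k+G^2\tau_k^2 .
\]
We use the drift argument found, for example, in \citet{SHN}. If $D_k\ge G^2\tau_k/\eta$, then $D_{k+1}\le D_k-\eta\tau_k/2$. Otherwise $D_{k+1}\le H\tau_k$, where $H=G^2/\eta+G$. By induction,
\[
D_{k+1}\le\max\Big\{D_1-\tfrac\eta2S_k,\ \max_{j\le k}\big(H\tau_j-\tfrac\eta2(S_k-S_j)\big)\Big\}.
\]
Put $\gamma=\eta/(2H)$ and take $k_0$ so large that $\frac\eta2S_{k_0}\ge R+\dist(0,\Lambda^*)$. Then $D_{k+1}\le H\tau_k$ for all $k\ge k_0$ outside $B_\gamma$.

For such $k$, Lemma~\ref{lem:cycling} shows that all $\lambda_l$ with $l\ge k$ lie within $(H+r+G)\tau_k$ of the point of $\Lambda^*$ nearest to $\lambda_{k+1}$. There are infinitely many such $k$. Hence the run converges to a point of $\Lambda^*$, and (i) holds with $K=2(H+r+G)$.

(ii) For each $N\subseteq Y$ consider the linear system
\[
c(y)+\la g(y),\lambda\ra=U^*,\qquad y\in N .
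\]
If it is solvable, put one solution into $Z$. If not, its largest absolute residual is bounded away from zero, since the range of an affine map is closed. Let $\eps_0>0$ be a common lower bound for the finitely many unsolvable systems.

Increase $k_0$ so that $k_0\notin B_\gamma$ and $2GK\tau_{k_0}<\eps_0$. Since $U$ is $G$-Lipschitz, for $k\ge k_0$ we get
\[
|c(y_k)+\la g_k,\lambda_\infty\ra-U^*|\le|U(\lambda_k)-U(\lambda_\infty)|+G\|\lambda_k-\lambda_\infty\|<\eps_0 .
\]
So the system for $N=\{y_k: k\ge k_0\}$ is solvable.
\end{proof}

From now on, \emph{weights} are real numbers $w_1,\dots,w_t$ with sum $1$, and $w_{t+1}=0$. With $\gamma$ from Lemma~\ref{lem:track}, put
\[
V(w)=\sum_{k=1}^t|w_{k+1}-w_k|,\qquad
\delta_k=\begin{cases}1,&k=1\text{ or }k\in B_\gamma,\\ 1-\tau_k/\tau_{k-1},&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:general}
Given $c$, $g$, the steps and $R$, there is $C$ such that for all runs with $\|\lambda_1\|\le R$, all $t$ and all nonnegative weights,
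\[
\Big\|\sum_{k=1}^tw_kg_k\Big\|+\Big|\sum_{k=1}^tw_kc(y_k)-U^*\Big|\le C\Big(V(w)+\sum_{k=1}^tw_k\delta_k\Big).
\]
\end{theorem}

\begin{proof}
Let $v_1=0$, and for $k\ge2$ let $v_k$ be the projection of $(\lambda_k-\lambda_\infty)/\tau_{k-1}$ onto the ball of radius $K$ about the origin. Write $g_k=v_{k+1}-v_k+e_k$. Then $\|e_k\|\le G+2K$ for all $k$. If $k\ge k_0$ and $k\notin B_\gamma$, Lemma~\ref{lem:track}(i) shows that the projection affects neither $v_k$ nor $v_{k+1}$. In that case
\[
e_k=-\Big(\frac1{\tau_k}-\frac1{\tau_{k-1}}\Big)(\lambda_k-\lambda_\infty),\qquad\|e_k\|\le K\delta_k .
\]
Every weight is at most $V(w)$, so the indices below $k_0$ have total weight at most $k_0V(w)$. Summation by parts gives $\|\sum_kw_k(v_{k+1}-v_k)\|\le2KV(w)$. These estimates bound the first term.

For the second term, Lemma~\ref{lem:track}(ii) gives
\[
\sum_kw_kc(y_k)-U^*=-\Big\la\sum_kw_kg_k,\lambda^\circ\Big\ra+\sum_{k<k_0}w_k\big(c(y_k)+\la g_k,\lambda^\circ\ra-U^*\big).
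\]
Since $Y$ and $Z$ are finite, this has the required size.
\end{proof}

The bound contains no term proportional to the step size. It charges for \emph{changes} of the steps and of the weights. This is why the primal error can be far smaller than $\tau_t$, the scale on which the dual iterates oscillate.

\section{MRF Inference and Averaged Labelings}\label{sec:mrf}

\paragraph{Preliminaries.}
We use the setting of \citet{SS}. A \emph{model} consists of a graph $(\SV,\SE)$, finite label sets $\SX_v$, finite unary and pairwise potentials $\theta_v$ and $\theta_{uv}$, and a partition of $\SE$ into two acyclic sets $\SE^1$ and $\SE^2$. A point $\mu$ of the local polytope $\SL$ assigns a distribution $\mu_v$ on $\SX_v$ to each node and a coupling $\mu_{uv}$ of $\mu_u$ and $\mu_v$ to each edge. Its energy is $E(\mu)=\la\theta,\mu\ra$, and $E^*=\min_\SL E$. The indicator vector of a labeling $x$ is $\phi(x)\in\SL$, with node part $\phi_\SV(x)$.

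Let $Y$ be the set of pairs $y=(x^1,x^2)$ of labelings, and put
\[
c(y)=\sum_{i=1}^2\Big(\frac12\sum_{v\in\SV}\theta_v(x^i_v)+\sum_{uv\in\SE^i}\theta_{uv}(x^i_u,x^i_v)\Big),\qquad
g(y)=\phi_\SV(x^1)-\phi_\SV(x^2).
\]
Then $U$ is the decomposition dual, and \eqref{eq:run} is subgradient ascent. Because both subgraphs are acyclic, $U^*=E^*$ \citep{KPT}.

\paragraph{Optimizing Projection.}
The map $\SP$ takes node vectors to a point of $\SL$. It projects each node vector onto its simplex, and then selects a cheapest coupling on every edge. For a run with $y_k=(x_k^1,x_k^2)$ and weights $w$, put
\[
\mu^i=\sum_{k=1}^tw_k\phi(x^i_k),\qquad \err(w)=E(\SP(\mu^1_\SV))-E^*\ge0 .
\]
Using the second subgraph instead would give the same results, by symmetry.

\begin{lemma}\label{lem:proj}
Given a model, the steps and $R$, there is $C$ such that for all runs with $\|\lambda_1\|\le R$, all $t$ and all nonnegative weights,
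\begin{equation}\label{eq:master}
\err(w)\le C\Big(V(w)+\sum_{k=1}^tw_k\delta_k\Big).
\end{equation}
\end{lemma}

\begin{proof}
The vectors $\mu^1_v$ already lie in their simplices. Let $\Delta_v=\|\mu^1_v-\mu^2_v\|_1$. We construct a point of $\SL$ with node part $\mu^1_\SV$. On $\SE^1$ we use $\mu^1_{uv}$. For each node there is a random relabeling that turns $\mu^2_v$ into $\mu^1_v$ and changes the label with probability $\Delta_v/2$. On an edge $uv\in\SE^2$ we apply these relabelings to both ends of $\mu^2_{uv}$. This gives a coupling of $\mu^1_u$ and $\mu^1_v$ within $\ell_1$-distance $\Delta_u+\Delta_v$ of $\mu^2_{uv}$.

The projection does at least as well as this point, so
\[
E(\SP(\mu^1_\SV))\le\sum_kw_kc(y_k)+\frac12\sum_v\|\theta_v\|_\infty\Delta_v+\sum_{uv\in\SE^2}\|\theta_{uv}\|_\infty(\Delta_u+\Delta_v).
\]
As $\mu^1_\SV-\mu^2_\SV=\sum_kw_kg_k$, Theorem~\ref{thm:general} completes the proof.
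\end{proof}

\section{Application to Averaging Schemes}\label{sec:schemes}

\paragraph{Weighted, Plain and Late Averages.}
The upper bounds of Parts A and B follow by inserting particular weights into \eqref{eq:master}.

\begin{theorem}\label{thm:upper}
On every model, uniformly over runs with $\|\lambda_1\|\le R$:
\begin{itemize}
\item[(a)] the weights $\tau_k/S_t$ give error $O(1/S_t)$;
\item[(b)] for steady steps, the error of the time average tends to zero;
\item[(c)] for regular steps, the time average has error $O(\log(\tau_1/\tau_t)/t)$;
\item[(d)] for regular steps, equal weights on $(t/2,t]$ give error $O(1/t)$, and so do weights proportional to $k^p$ for any fixed $p>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Here $V(w)=\tau_1/S_t$. For $k\ge2$ outside $B_\gamma$ we have $\tau_k\delta_k\le\tau_{k-1}-\tau_k$. Together with \eqref{eq:lagsum}, this gives $\sum_k\tau_k\delta_k\le(2+1/\gamma)\tau_1$.

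(b) Here $V(w)=1/t$. Let $0<\eps\le\gamma$, so that $B_\gamma\subseteq B_\eps$. For $k\ge2$ outside $B_\eps$ we have $\tau_{k-1}-\tau_k\le\eps\tau_k$, hence $\delta_k\le\eps$. Since $B_\eps$ has density zero, $\limsup_t\frac1t\sum_{k\le t}\delta_k\le\eps$. Now let $\eps\to0$.

(c) The set $B_\gamma$ is finite by Example~\ref{ex:good}, and $1-\tau_k/\tau_{k-1}\le\log(\tau_{k-1}/\tau_k)$. Hence $\sum_{k\le t}\delta_k\le\log(\tau_1/\tau_t)+O(1)$.

(d) By \eqref{eq:reg}, $\delta_k=O(1/k)$. For both choices of weights, $V(w)$ and $\sum_kw_k/k$ are $O(1/t)$.
\end{proof}

\paragraph{Exact Recovery with Staircase Steps.}
For $t=2,4,8,\dots$ let $q=\lfloor\sqrt{t/2}\rfloor$ and define weights by
\begin{equation}\label{eq:kernel}
\sum_kw_kX^k=X^{\,t-q(q-1)/2}\prod_{p=1}^q\frac{1+X+\dots+X^{p-1}}p .
\end{equation}
They are nonnegative, sum to $1$ and vanish outside $[3t/4,t]$. They amount to applying moving averages of lengths $1,2,\dots,q$ in succession.

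\begin{theorem}\label{thm:exact}
Let the steps be constant on each stage $(t/2,t]$, $t=2,4,8,\dots$, and let $\rho=\sup_k\tau_k/\tau_{2k}$ be finite. Suppose that $y_k$ is chosen as a function of $\lambda_k$. Then for every model and every starting point, the weights \eqref{eq:kernel} give $\mu^1_\SV=\mu^2_\SV$ and $\err(w)=0$ at all sufficiently large powers of two $t$.
\end{theorem}

\begin{proof}
The sequence $f_k=\tau_k+\gamma S_k$ increases within each stage. For $t/2+\rho/\gamma\le k\le t$,
\[
f_k-f_{t/2}\ge\tau_t\big(1-\rho+\gamma(k-t/2)\big)>0 .
\]
Thus the values of $f$ at the ends of the stages eventually increase, and they tend to infinity. It follows that for large $t$ neither $t/2$ nor $k=t/2+\lceil\rho/\gamma\rceil$ belongs to $B_\gamma$.

By Lemma~\ref{lem:track}(i), the points $\lambda_k,\dots,\lambda_{t+1}$ lie in a ball of radius $K\tau_t$. They also lie in $\lambda_k+\tau_t\mathbb Z^n$, because $g$ is integral. So they take at most $N=\lfloor2K+1\rfloor^n$ values, and $N$ does not depend on the stage. Within the stage each iterate determines the next. Hence from index $k+N$ to index $t+1$ the run has a period $p\le N$, and the subgradients of one period sum to zero.

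For large $t$ we have $\max\{k_0,k+N\}\le3t/4$ and $q\ge N$. The polynomial \eqref{eq:kernel} then contains the factor $(1+\dots+X^{p-1})/p$, so every residue class modulo $p$ has total weight $1/p$. Therefore $\sum_jw_jg_j=0$, that is, $\mu^1_\SV=\mu^2_\SV$.

Taking $\mu^i_{uv}$ on $\SE^i$ now gives a point of $\SL$ with energy $\sum_jw_jc(y_j)$. By Lemma~\ref{lem:track}(ii), this equals $U^*=E^*$.
\end{proof}

\begin{remark}
The potentials in Theorem~\ref{thm:exact} may be arbitrary real numbers. Our bound on the period is very large, however, and we do not claim that exactness sets in early on large models. The relaxation is, after all, as hard as general linear programming \citep{PW}.
\end{remark}

\section{Worst-Case Analysis}\label{sec:lower}

All lower bounds come from one family of models, on which subgradient ascent reduces to a scalar recursion.

\paragraph{The Fan Model.}
For $m\ge2$, the model $F_m$ has a hub $v_0$ with labels $1,\dots,m$ and leaves $v_1,\dots,v_m$ with labels $0,1$. Unary potentials vanish. The set $\SE^1$ is the path $v_1\dots v_m$, and each of its edges charges $M$ for unequal labels. The set $\SE^2$ is the star at $v_0$, and the edge $v_0v_i$ charges $M$ unless $x_{v_i}=[x_{v_0}=i]$. All other pairwise values are zero.

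Put $A=m-1$. A \emph{scalar run} is a sequence with
\begin{equation}\label{eq:scalar}
z_{k+1}=z_k+\tau_ks_k,\qquad s_k\in\{-1,A\},\qquad s_kz_k\le0,\qquad|z_1|\le m\tau_1 .
\end{equation}

\begin{lemma}\label{lem:fan}
Let $M$ be sufficiently large in terms of $m$ and $\tau_1$. For every scalar run there is a run on $F_m$ with $\|\lambda_1\|\le2m\tau_1$ such that, for all real weights,
\[
\err(w)\ge M\min\Big\{1,\Big|\sum_kw_ks_k\Big|\Big\}.
\]
\end{lemma}

\begin{proof}
Let $Y_0$ be the set of pairs with $c(y)=0$. In such a pair, $x^1$ gives all leaves a common label $a$ and labels the hub arbitrarily, while $x^2$ gives label $1$ exactly to the leaf named by its hub. In either subgraph these labelings can be mixed so that the hub is uniform and every leaf has label $1$ with probability $1/m$. Hence $E^*=0$ and $0\in\operatorname{conv}g(Y_0)$. In particular, $\lambda=0$ maximizes the dual function formed with $Y_0$ in place of $Y$.

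By Lemma~\ref{lem:cycling}, runs of this restricted problem with $\|\lambda_1\|\le2m\tau_1$ stay in the ball of radius $(2m+r)\tau_1$ about the origin. If $M>2G(2m+r)\tau_1$, then everywhere on this ball all minimizers over $Y$ belong to $Y_0$. So these runs are also runs on $F_m$.

Put $z=\frac12\sum_{i=1}^m(\lambda_{v_i,1}-\lambda_{v_i,0})$. The first subgraph may choose $a=1$ exactly when $z\le0$, and $a=0$ exactly when $z\ge0$. Whatever the other choices are, a step changes $z$ by $\tau_k(ma_k-1)$. Thus every scalar run is realized, with $s_k=ma_k-1$, from the starting point whose $(v_1,1)$ coordinate is $2z_1$ and whose other coordinates vanish.

In $\SP(\mu^1_\SV)$ all leaves have label $1$ with the same probability $\pi$, namely $\sum_kw_ka_k$ clipped to $[0,1]$. If the hub has distribution $\nu$, the edge $v_0v_i$ costs at least $M|\pi-\nu_i|$. The total is at least $M|m\pi-1|$, and $m\pi-1$ is $\sum_kw_ks_k$ clipped to $[-1,A]$.
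\end{proof}

\paragraph{A Run with One-Sided Errors.}
Call $k$ a \emph{jump} if $s_k=A$. The time average is accurate only if jumps have frequency $1/m$. We construct a run whose jumps can be late but are never early, so that delays cannot cancel.

\begin{lemma}\label{lem:lazy}
There is a scalar run in which any two jumps are at least $m$ indices apart, and every jump $j$ satisfies $z_j\ge-\tau_j$ and $j\notin B_{1/A}$.
\end{lemma}

\begin{proof}
Put $b_0=A\tau_1$ and $b_k=\max\{A\tau_k,\,b_{k-1}-\tau_k\}$. Then $b_k\ge A\tau_i-(S_k-S_i)$ for all $i\le k$. Hence $b_k=A\tau_k$ implies $k\notin B_{1/A}$.

Fix $T$, set $z_{T+1}=0$, and construct the run backwards while maintaining $-\tau_k\le z_k\le b_{k-1}$.
\begin{itemize}
\item If $z_{k+1}\le b_{k-1}-\tau_k$, put $s_k=-1$. Then $z_k=z_{k+1}+\tau_k\in[0,b_{k-1}]$.
\item Otherwise put $s_k=A$. In this case $b_k\ge z_{k+1}>b_{k-1}-\tau_k$, so $b_k=A\tau_k$. Hence $z_k=z_{k+1}-A\tau_k\le0$ and $z_k>b_{k-1}-m\tau_k\ge-\tau_k$.
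\end{itemize}
After a jump $j$ we have $z_{j+i}>(A-i)\tau_j\ge0$ for $1\le i\le A$, so none of the next $A$ indices is a jump.

Thus finite runs with the stated properties exist for every $T$. A subsequence of them converges coordinatewise, with each $s_k$ eventually constant. The limit has all the stated properties.
\end{proof}

This run has infinitely many jumps, since $S_k\to\infty$. For consecutive jumps $j<l$, call the gap $(j,l]$ \emph{short} if $l-j=m$ and \emph{long} otherwise. The sum of $s_k$ over the gap is $m-(l-j)$. This is zero for a short gap and at most $-(l-j)/(m+1)$ for a long one. The sum up to the first jump is at most $A$, and each index of an unfinished gap contributes $-1$. If $L(t)$ counts the indices $k\le t$ in long gaps, it follows that
\begin{equation}\label{eq:deficit}
\sum_{k=1}^ts_k\le A-\frac{L(t)}{m+1}.
\end{equation}

\paragraph{Necessity of the Step Size Condition.}
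The next theorem and Theorem~\ref{thm:upper}(b) prove Part~A.

\begin{theorem}\label{thm:necessary}
If the steps are not steady, there are a model and a run for which the error of the time average does not tend to zero.
\end{theorem}

\begin{proof}
Let $B_\eps$ have positive upper density. Choose an integer $q\ge2$ with $1/(q-1)\le\eps$, and take the run of Lemma~\ref{lem:lazy} for $A=q^2$. We show that no short gap meets $B_\eps$. Then $\limsup_tL(t)/t>0$, and the theorem follows from \eqref{eq:deficit} and Lemma~\ref{lem:fan}.

Let $k$ lie in a short gap $(j,l]$ and let $i<k$. We must prove
\begin{equation}\label{eq:goal}
\tau_i-\tau_k\le\eps(S_k-S_i).
\end{equation}
Suppose first that $l-k\le q$. Since $l\notin B_{1/A}$,
\[
A(\tau_i-\tau_k)\le A(\tau_i-\tau_l)\le S_l-S_i\le S_k-S_i+q\tau_k\le(1+q)(S_k-S_i).
\]
As $(1+q)/q^2\le\eps$, this gives \eqref{eq:goal}.

Suppose now that $l-k>q$. The $A$ steps strictly between $j$ and $l$ sum to $z_{j+1}-z_l\ge(A-1)\tau_j$. Therefore
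\[
q(\tau_j-\tau_k)\le\sum_{j<p<l}(\tau_j-\tau_p)\le\tau_j ,
\]
so $\tau_j-\tau_k\le\tau_k/(q-1)\le\eps\tau_k$. This proves \eqref{eq:goal} for $j\le i<k$. For $i<j$, add to the case $i=j$ the inequality $\tau_i-\tau_j\le\eps(S_j-S_i)$, which holds because $j\notin B_{1/A}$.
\end{proof}

In particular, the steps of Example~\ref{ex:bad} show that the convergence statement for SG-AVE in \citet[Section~4]{SS} needs an additional hypothesis.

\paragraph{Sharpness of the Rates.}
The last theorem completes Part~B.

\begin{theorem}\label{thm:lower}
Let $M$ be as in Lemma~\ref{lem:fan}.
\begin{itemize}
\item[(a)] On $F_2$ there is a run on which the weights $\tau_k/S_t$ give error $\Omega(1/S_t)$.
\item[(b)] For regular steps, there is a run on $F_5$ on which the time average has error $\Omega(\log(\tau_1/\tau_t)/t)$.
\item[(c)] For regular steps, every $t$ and all real weights $w_1,\dots,w_t$, there is a run on $F_2$ with $\|\lambda_1\|\le4\tau_1$ and $\err(w)\ge M/(2t)$.
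\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fan} it suffices to consider scalar runs.

(a) Take $z_1=\tau_1$. Since $|z_{k+1}|=\big||z_k|-\tau_k\big|$, $\tau_k\to0$ and $S_k\to\infty$, we have $z_k\to0$. Hence $\sum_{k\le t}\tau_ks_k=z_{t+1}-z_1\to-\tau_1$.

(b) Take the run of Lemma~\ref{lem:lazy} with $m=5$. For a short gap $(j,l]$, convexity of the steps gives
\[
z_l-z_j=\sum_{i=1}^4(\tau_j-\tau_{j+i})\ge\sum_{i=1}^4\frac i5(\tau_j-\tau_l)=2(\tau_j-\tau_l).
\]
By telescoping, $z_l-z_j\ge2(\tau_j-\tau_l)$ also holds when $(j,l]$ is a series of consecutive short gaps. Since $z_l-z_j\le\tau_j$, the step size falls by a factor of at most $2$ during such a series.

The short gaps completed by time $t$ form at most $L(t)+1$ maximal series, and $L(t)+O(1)$ indices $k\le t$ lie outside them. At each of these indices the step falls by a factor of at most $\rho=\sup_k\tau_k/\tau_{2k}$. Therefore
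\[
\log(\tau_1/\tau_t)\le L(t)\log(2\rho)+O(1),
\]
and \eqref{eq:deficit} gives the claim.

(c) Here $s_k=\pm1$. For $p\ge1$ and $\sigma=\pm1$, let $s_k=(-1)^k$ for $k<p$, and from index $p$ on repeat the block $(\sigma,-\sigma,-\sigma,\sigma)$. Put $z_k=-\sum_{j\ge k}\tau_js_j$, which converges by Dirichlet's test. We check that this is a scalar run. Write $d_k=\tau_k-\tau_{k+1}$, and note that
\begin{equation}\label{eq:back}
-s_kz_k=\tau_k-s_kz_{k+1}.
\end{equation}

For $k=p,p+2,p+4,\dots$, monotonicity of $(d_k)$ gives
\[
-s_kz_k=d_k-d_{k+2}+d_{k+4}-\dots\in[0,d_k].
\]
For the positive indices $k=p-1,p+1,p+3,\dots$ we thus have $|z_{k+1}|\le d_{k+1}\le\tau_k$, and \eqref{eq:back} gives $s_kz_k\le0$.

If $p\ge3$, then also $|z_{p-1}|\le\tau_{p-1}+d_p\le\tau_{p-2}$. We treat $k\le p-2$ by downward induction. Assume $|z_{k+1}|\le\tau_k$ and $s_{k+1}z_{k+1}\le0$. As $s_k=-s_{k+1}$, equation \eqref{eq:back} gives $-s_kz_k=\tau_k-|z_{k+1}|\in[0,\tau_k]$, which continues the induction. In all cases $|z_1|\le2\tau_1$, so \eqref{eq:scalar} holds.

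Let $e$ be the largest value of $|\sum_kw_ks_k|$ over these runs with $p\le t+1$. Averaging over the two signs $\sigma$ cancels all terms with $k\ge p$, and leaves
\[
\Big|\sum_{k<p}(-1)^kw_k\Big|\le e,\qquad p=1,\dots,t+1 .
\]
Comparing consecutive values of $p$ gives $|w_p|\le2e$ for all $p\le t$. The weights sum to $1$, so $e\ge1/(2t)$.
\end{proof}

\begin{remark}
The weights in (c) may be negative and may depend on the model and on the steps, so linear extrapolation is covered. They may not depend on the run, as those of bundle methods do. If $(d_k)$ is strictly decreasing, as for $\tau_k=k^{-\alpha}$, the same proof gives $z_k\ne0$ for all $k$, and the bound holds under every tie-breaking rule. The contrast with Theorem~\ref{thm:exact} is therefore caused by the shape of the schedule alone.
\end{remark}

\section{Conclusions}\label{sec:concl}

The quality of the optimizing projection of an average depends strongly on how the average is formed. Weighting by step sizes works for every nonincreasing schedule with vanishing steps and divergent sum, but can be as slow as $1/S_t$. The time average works exactly for steady schedules. For regular ones, discarding the first half of the run gives the order $1/t$, which is optimal among weights fixed in advance. Staircase schedules allow exact recovery.

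Two questions remain. Adaptive step size rules, such as the one in the experiments of \citet{SS}, need not be monotone and are then outside our analysis. It would also be useful to know on which classes of models the constants in Lemma~\ref{lem:track} are moderate.

\end{document}
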